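# Strong Converse Outer Bounds for the Discrete Memoryless Interference Channel with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the finite-alphabet interference channel with a cognitive relay, a third transmitter that knows both messages in advance. We first give a single-letter outer bound that lies inside the general bound of Rini, Tuninetti and Devroye and inside its later refinement, strictly so for some channels. The bound does not require a small error probability. Any code of length $N$ that is decoded correctly with average probability at least $e^{-NE}$ has rates within $E+\kappa\sqrt E$ of it, where $\kappa$ depends only on the alphabet sizes. The square root cannot be improved in general. We then show that the bound is the capacity region of a class of invertible deterministic channels on which the relay acts through a group. This gives an exponential strong converse for that class, which contains the El Gamal–Costa interference channels. Finally, we treat all linear deterministic channels over $\mathbb F_q$, including the high SNR approximation of the Gaussian channel. For these we find the best probability of correct decoding, at all rates and blocklengths, to within a factor $q^{5/2}$. Our formula is exact when $N$ is even and the message set sizes are even powers of $q$.

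## I. Introduction

In the interference channel with a cognitive relay (IFC-CR), two source–destination pairs share a medium with a helper that knows both messages non-causally. Removing inputs gives the interference channel (IFC), the broadcast channel (BC) and the cognitive interference channel (C-IFC). The published outer bounds for the IFC-CR are weak converses: they say that outside a certain region the error probability cannot vanish. We ask how large the probability of correct decoding can be there.

**Past work.** Rini, Tuninetti and Devroye [1] gave the first outer bound for a general IFC-CR. They added multi-letter inequalities for channels with an invertibility property and evaluated them for the high SNR deterministic model. With Goldsmith [2], they refined the general bound by a BC argument. This is the tightest general IFC-CR bound we know of, and it is not tight for the deterministic IFCs of El Gamal and Costa [3]. Dytso *et al.* [4] found the capacity of the symmetric high SNR model, except for moderately weak interference with weak relay links.

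For a point-to-point channel, the exponent of correct decoding above capacity is known [5]. The strong converse for the multiple access channel rests on the wringing method of Dueck [6] and Ahlswede [7], which Kosut [8] sharpened to the optimal order. Exponential strong converses are known for the BC with degraded message sets [9] and for the IFC with strong interference [10]. A closing remark in [11] asserts that its method adapts to general BCs and IFCs. We do not use that remark, and we know of no earlier proof of a strong converse for the class in [3] under average error.

**Contributions.** For finite alphabets, we:

1) derive a single-letter region, contained in the general bounds of [1] and [2], outside which the probability of correct decoding decays at an explicit exponential rate;
2) obtain the same decay outside the capacity region itself for every C-IFC and BC;
3) show that the region is capacity for a class of possibly nonlinear deterministic IFC-CRs that contains the IFCs of [3];
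4) determine the exact exponent of correct decoding, at all rate pairs, for every linear deterministic IFC-CR, with matching bounds at finite blocklength.

**Organization.** Section II fixes the notation. Section III states the outer bounds, and Section IV shows that the bound for linear channels is attained. Section V lists what remains open. Complete proofs are in the Appendix.

## II. Channel model, notation and definitions

The channel $P_{Y_1,Y_2|X}$ is memoryless, with input $X=(X_1,X_2,X_c)$ and finite alphabets. A code of length $N$ has independent uniform messages $W_u\in\{1,\dots,M_u\}$, $u\in\{1,2\}$. Its encoders are $X_1^N(W_1)$, $X_2^N(W_2)$ and $X_c^N(W_1,W_2)$, and its decoders are $\widehat W_u(Y_u^N)$. Its rates and its probability of correct decoding are

$$R_u=\tfrac1N\log M_u,\qquad P_c=\Pr[\widehat W_1=W_1,\ \widehat W_2=W_2].$$

The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with $P_c\to1$. Logarithms are natural, except for linear channels over $\mathbb F_q$, where the base is $q$. Every definition and inequality written for user 1 also applies with the users exchanged.

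A *copy of $B$ given $Z$* is a random variable (RV) $B'$ with $P_{B'|Z}=P_{B|Z}$ that is conditionally independent, given $Z$, of all the original RVs.

All our regions consist of the nonnegative pairs that satisfy

$$R_1\le d_1,\qquad R_2\le d_2,\tag{1a}$$
$$R_1+R_2\le\min\{t_1+p_2,\ t_2+p_1\},\tag{1b}$$
$$R_1+R_2\le s_1+s_2,\tag{1c}$$
$$2R_1+R_2\le t_1+p_1+s_2,\tag{1d}$$
$$R_1+2R_2\le t_2+p_2+s_1,\tag{1e}$$

for suitable direct, total, private and side-information terms $d_u,t_u,p_u,s_u$.

## III. Strong converse outer bounds for the IFC-CR

We begin with arbitrary channels, then specialize to a deterministic class, and end with linear channels.

### A. A bound for the general IFC-CR

Call a law *admissible* if it factors as

$$P_Q\,P_{X_1|Q}\,P_{X_2|Q}\,P_{X_c,A_1,A_2,U_1,U_2|Q,X_1,X_2}\,P_{Y_1,Y_2|X},\tag{2}$$

with finite auxiliary RVs $Q,A_1,A_2,U_1,U_2$. Let $(X_2',X_c',Y_2')$ be a copy of $(X_2,X_c,Y_2)$ given $(Q,A_1,X_1)$, and put

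$$\begin{aligned}
d_1&=\min\{I(Y_1;X|Q,X_2),\ I(Y_1;U_1,X_1|Q)\},\\
t_1&=I(Y_1;X|Q),\\
p_1&=I(Y_1;X|Q,U_2,X_2)-I(Y_2;X|Q,U_2,X_2),\\
s_1&=I(Y_1;X|Q,X_2',Y_2').
\end{aligned}\tag{3}$$

Let $\mathcal O$ be the closure of the union of the regions (1) over all admissible laws. Define

$$\ell=1+\ln\max_u|\mathcal Y_u|,\qquad J=\min\{|\mathcal X_1|,|\mathcal X_2|\},\qquad \kappa=4\ell+6\sqrt\ell\,J^{1/4}.$$

**Theorem III.1.** *Let a code for a finite-alphabet IFC-CR have $P_c\ge e^{-NE}$, where $E>0$. Then*

$$\big([R_1-\delta]^+,[R_2-\delta]^+\big)\in\mathcal O,\qquad \delta=E+\kappa\sqrt E.\tag{4}$$

*Hence $\mathcal C\subseteq\mathcal O$, and a code whose rate pair is at maximum-norm distance $\Delta$ from $\mathcal O$ has*

$$P_c\le\exp\Big(-N\min\Big\{\frac\Delta2,\frac{\Delta^2}{4\kappa^2}\Big\}\Big).\tag{5}$$

*If $J=1$, that is, for a C-IFC or a BC, then (4) and (5) also hold with $\mathcal C$ in place of $\mathcal O$.*

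*Proof:* The details are in Appendix A. We replace the uniform law of the messages by the minimizer of an entropy functional. Under the new law the messages are nearly decodable, lose little entropy, and have maximal correlation $O(\sqrt E)$. We then prove a converse for dependent messages and restore independence of the single-letter inputs.

The term $s_1$ comes from a genie that reruns the code with the same $W_1$ and a resampled $W_2$. It gives receiver 1 the resampled message and the resulting output of receiver 2. This adapts the IFC genies of [3], [12], [13]. Because the relay input is recomputed in the second run, the multi-letter terms of [1, Th. III.2] do not arise. The RVs $U_u$ come from the BC argument of [14], as in [2]. ∎

**Remark 1:** *The region $\mathcal O$ lies inside that of [1, Th. III.1]. Indeed, let $\widetilde Y_2$ be generated from $X$ with the same conditional law as $Y_2$ and with any coupling to $Y_1$. Then*

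$$p_1\le I(Y_1;X|Q,U_2,X_2,\widetilde Y_2)\le I(Y_1;X|Q,X_2,\widetilde Y_2).\tag{6}$$

*It also lies inside the closure of the region of [2, Th. III.2], read with a time-sharing RV (Appendix B). Both inclusions are strict in Example I below. So every finite-alphabet capacity result whose converse is one of those bounds now has an exponential strong converse. For the BC and the IFC alone there are other weak converse bounds, such as [15], and we make no comparison with them.*

**Remark 2:** *It suffices to take $|\mathcal Q|\le11$, $|\mathcal U_u|\le|\mathcal X|+2$ and $|\mathcal A_u|\le|\mathcal X|^2$, where $\mathcal X$ is the alphabet of $X$ (Appendix B).*

**Remark 3:** *The loss in (4) cannot be $o(\sqrt E)$ in general. A binary symmetric channel with crossover probability in $(0,1/2)$ is a special case. It has codes with $P_c\ge1/4$ whose rate exceeds capacity by a positive multiple of $N^{-1/2}$ [16].*

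### B. Tightness for a class of IFC-CRs

Let the relay alphabet be a finite abelian group $\Gamma$, and let $h_u:\Gamma\to\Gamma_u$ be homomorphisms into finite abelian groups. Consider the channels

$$Y_1=f_1\big(X_1,\ g_2(X_2)+h_1(X_c)\big),\qquad Y_2=f_2\big(X_2,\ g_1(X_1)+h_2(X_c)\big),\tag{7}$$

where $g_1,g_2$ are arbitrary maps and:

a) $f_u(x_u,\cdot)$ is injective for every $x_u$;

b) for every $c\in\Gamma$ there is a permutation $\sigma_{u,c}$ of $\mathcal Y_u$ with $f_u(x_u,v+h_u(c))=\sigma_{u,c}(f_u(x_u,v))$ for all $x_u,v$.

This is a subclass of the invertible channels of [1]. A trivial $\Gamma$ gives all the IFCs of [3]. Both conditions also hold if $f_u(x_u,v)=\phi_u(x_u)+v$ for arbitrary maps $\phi_u$.

**Theorem III.2.** *For a channel (7) that satisfies a) and b), $\mathcal C=\mathcal O$. Hence (5) holds with $\Delta$ equal to the distance from the capacity region. This region is the closure of the union of (1) over $P_QP_{X_1|Q}P_{X_2|Q}$, with*

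$$d_1=H(Y_1|Q,S_2),\quad t_1=H(Y_1|Q),\quad p_1=H(Y_1|Q,S_1,S_2),\quad s_1=H(Y_1|Q,S_1).\tag{8}$$

*Here $(T_1,T_2)$ is uniform on $\Gamma^2$ and independent of $(Q,X_1,X_2)$, and*

$$X_c=T_1+T_2,\qquad S_1=g_1(X_1)+h_2(T_1),\qquad S_2=g_2(X_2)+h_1(T_2).$$

*Proof:* See Appendix C. ∎

### C. The exponent for linear and high SNR IFC-CRs

Now let the signals be vectors over $\mathbb F_q$, with arbitrary matrices in

$$Y_u=\mathbf G_{u1}X_1+\mathbf G_{uc}X_c+\mathbf G_{u2}X_2.\tag{9}$$

The direct and cross matrices of user 1, helped by the relay, are $\mathbf D_1=[\mathbf G_{11}\ \mathbf G_{1c}]$ and $\mathbf C_1=[\mathbf G_{21}\ \mathbf G_{2c}]$. At receiver 1 define the subspaces

$$\mathcal D_1=\operatorname{im}\mathbf D_1,\qquad \mathcal P_1=\mathbf D_1(\ker\mathbf C_1),\qquad \mathcal I_1=\operatorname{im}\mathbf C_2,$$

and set

$$d_1=\dim\mathcal D_1,\quad t_1=\dim(\mathcal D_1+\mathcal I_1),\quad p_1=\dim\mathcal P_1,\quad s_1=\dim(\mathcal P_1+\mathcal I_1).\tag{10}$$

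**Theorem III.3.** *Every code for the channel (9), linear or not, has $P_c\le q^{-NE^*}$, where*

$$\begin{aligned}
E^*=\max\Big\{&0,\ \ R_1-d_1,\ \ R_2-d_2,\ \ R_1+R_2-t_1-p_2,\ \ R_1+R_2-t_2-p_1,\\
&\frac{R_1+R_2-s_1-s_2}2,\ \ \frac{2R_1+R_2-t_1-p_1-s_2}2,\ \ \frac{R_1+2R_2-t_2-p_2-s_1}2\Big\}.
\end{aligned}\tag{11}$$

*For the high SNR channel of [1], where $q=2$ and $\mathbf G_{uj}=\mathbf S^{m-n_{uj}}$ with $\mathbf S$ the $m\times m$ shift matrix,*

$$\begin{aligned}
d_1&=\max\{n_{11},n_{1c}\},\qquad t_1=\max\{n_{11},n_{12},n_{1c}\},\\
s_1&=\max\{n_{11}-[n_{21}-n_{2c}]^+,\ n_{12},\ n_{1c}\},\\
p_1&=\begin{cases}[n_{11}-n_{21}]^+&\text{if } n_{11}+n_{2c}=n_{1c}+n_{21},\\ \max\{n_{11}+n_{2c},\,n_{1c}+n_{21}\}-\max\{n_{21},n_{2c}\}&\text{otherwise.}\end{cases}
\end{aligned}\tag{12}$$

*Proof:* See Appendix D. ∎

## IV. Attaining the bound in Th. III.3

Let $P_c^*$ be the largest $P_c$ among the codes with given $N,M_1,M_2$.

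**Theorem IV.1.** *For every channel (9) and all $N,M_1,M_2$,*

$$q^{-NE^*-5/2}\le P_c^*\le q^{-NE^*}.$$

*If $M_1$ and $M_2$ are powers of $q$, some linear code has $P_c\ge q^{-\lceil NE^*\rceil}$. If in addition $NE^*$ is an integer, then $P_c^*=q^{-NE^*}$.*

*Proof:* Appendix E gives the construction. The relay sends a sum of one linear function of each message, as in [1, Sec. IV-A]. In addition, all nodes act as if one part of $W_1$ were equal to one part of $W_2$. When this is so, that part is a common message and the transmitters send it cooperatively.

The resulting rate constraints have the form found in [17] for deterministic IFCs with a common message. Linear precoders for deterministic IFCs without a relay appear in [18]. ∎

**Remark 4:** *The number $NE^*$ is an integer whenever $N$, $NR_1$ and $NR_2$ are even integers. The zero set of $E^*$ is the capacity region, namely (1) with the values (10). Thus the vanishing-error problem of [1] and [4] is the case $E^*=0$.*

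### A. Example I

Take $n_{11}=n_{22}=7$, $n_{12}=n_{21}=4$ and $n_{1c}=n_{2c}=1$, a channel in the regime left open in [4]. Then $d_u=t_u=7$ and $p_u=s_u=4$. For $R_1=R_2=R$,

$$E^*=\max\{0,\ R-4,\ 2R-11\}.$$

The pair $(5,5)$ satisfies [1, Th. III.3] and [4, eq. (11)]. It also lies in the general regions of [1] and [2], as one sees by taking independent uniform inputs and $U_u=Y_u$ in Appendix B. Yet the best code at these rates succeeds with probability exactly $2^{-N}$, for every $N$.

### B. Example II

Take $n_{11}=n_{22}=2$, $n_{12}=n_{21}=1$ and no relay. The sum capacity is 2. At rates $(2,2)$, using a reliable code and guessing the remaining bits gives exponent 2, whereas $E^*=1$.

Uncoded transmission attains $E^*$. Each receiver reads its own top bit, assumes that the interfering bit equals it, and subtracts it. A single coincidence per channel use makes both receivers correct. This effect is the source of the factors $1/2$ in (11).

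## V. Conclusions

We tightened the general outer bound of [1] and made it an exponential strong converse for every finite-alphabet IFC-CR. The decay starts at the boundary of the capacity region for the class (7), for all C-IFCs, and wherever the earlier general bounds are tight. For linear channels the exponent is now known at all rates.

We have not proved a strong converse at the capacity region of every IFC-CR, since $\mathcal O$ may be larger than $\mathcal C$. Gaussian channels and exact exponents for nonlinear channels are also outside our results.

## Appendix

### A. Proof of Theorem III.1

Write $W=(W_1,W_2)$, and let $\gamma(w)$ be the probability of correct decoding given $W=w$. Let $\operatorname{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. This distance does not increase under marginalization, and it is unchanged when both laws are extended by the same kernel. Its square is at most $D(P\|P')$ and at most $\chi^2(P\|P')$.

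The first lemma is a classical version of a bound in [19].

**Lemma A.1.** *Let $Y$ take at most $e^{\ell-1}$ values. Between two laws at distance $\eta$, $H(Y|B)$ changes by at most $2\ell\eta$. Hence $I(Y;Z|B)$ changes by at most $4\ell\eta$.*

*Proof:* For a positive array $v$, put $p(y|b)=v_{yb}^2/\sum_{y'}v_{y'b}^2$ and $F(v)=-\sum_{y,b}v_{yb}^2\ln p(y|b)$. Then $F(\sqrt P)=H_P(Y|B)$ and $\partial F/\partial v_{yb}=-2v_{yb}\ln p(y|b)$. Since $\ln^2$ is concave on $[e,\infty)$,

$$\sum_yp(y|b)\ln^2p(y|b)\le\sum_yp(y|b)\ln^2\frac e{p(y|b)}\le\ell^2.$$

So $\|\nabla F\|_2\le2\ell$ on the convex set $\{v>0:\|v\|_2\le1\}$. Continuity covers zero entries. ∎

Next is the wringing step. Wringing whole codewords at once, and its link with maximal correlation, are due to Kosut [8]. We use a variational form of the idea.

**Lemma A.2.** *For each $\rho>0$ there is a law $\pi$ of $W$ under which:*

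i) $\mathbb E\ln(1/\gamma(W))\le NE$;

ii) $H(W_1|W_2)\ge N(R_1-E-E/\rho)$;

iii) *any real functions $f(W_1)$ and $g(W_2)$ have correlation coefficient at most $\rho$.*

*Proof:* Let $\theta=\rho/(1+\rho)$. Among the laws supported on $\{\gamma>0\}$, let $\pi$ minimize

$$\Phi=\mathbb E\ln\frac1{\gamma(W)}+I(W_1;W_2)+\theta\sum_u\big(\ln M_u-H(W_u)\big).$$

Every term is nonnegative. For the law $\gamma/(M_1M_2P_c)$, the same expression with $\theta$ raised to 1 equals $\ln(1/P_c)$. Hence $\Phi(\pi)\le NE$. This gives i). It also gives $\theta(\ln M_1-H(W_1|W_2))\le NE$, which is ii).

Let $f$ and $g$ have mean zero, variance one and correlation $c>0$. Put $\varphi=f+g$, and consider the laws $\pi(1+\tau\varphi)$ for $\tau$ near zero. Up to an affine term,

$$\Phi=(1-\theta)\big(H(W_1)+H(W_2)\big)-H(W).$$

The second derivative at $\tau=0$ is nonnegative, so

$$2(1+c)=\mathbb E\varphi^2\ge(1-\theta)\sum_u\mathbb E\big[\mathbb E[\varphi|W_u]^2\big]\ge2(1-\theta)(1+c)^2.$$

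The last step is Cauchy–Schwarz, using $\mathbb E[\varphi f]=\mathbb E[\varphi g]=1+c$. Thus $1+c\le1/(1-\theta)=1+\rho$. ∎

From now on $W$ has law $\pi$ and is sent with the given encoders over the true channel. The next lemma replaces Fano's inequality. It is a variant of an inequality that Liu, van Handel and Verdú [20] obtained from reverse hypercontractivity. Our proof starts from a change of measure, as in [21].

**Lemma A.3.** *Property i) implies $H(W_u|Y_u^N)\le4\ell N\sqrt E$.*

*Proof:* Given $W$, draw $\bar Y^N$ independently of $Y_u^N$, from the law of $Y_u^N$ conditioned on $\widehat W_u=W_u$. This event has conditional probability at least $\gamma(W)$. By the chain rule, the numbers

$$\epsilon_i=\mathbb E\,D\big(P_{\bar Y_i|W,\bar Y^{i-1}}\,\big\|\,P_{Y_{u,i}|W}\big)$$

therefore sum to at most $NE$.

Put $B_i=(\bar Y^{i-1},Y_{u,i+1}^N)$. The divergence between the laws of $(W,B_i,\bar Y_i)$ and $(W,B_i,Y_{u,i})$ is $\epsilon_i$. By Lemma A.1,

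$$I(W_u;B_i,\bar Y_i)-I(W_u;B_i,Y_{u,i})=I(W_u;\bar Y_i|B_i)-I(W_u;Y_{u,i}|B_i)\le4\ell\sqrt{\epsilon_i}.$$

Summed over $i$, the left side telescopes to $I(W_u;\bar Y^N)-I(W_u;Y_u^N)$. This equals $H(W_u|Y_u^N)$, because $\bar Y^N$ determines $W_u$. Finally, $\sum_i\sqrt{\epsilon_i}\le N\sqrt E$. ∎

Let $Q$ be an independent uniform time index, and evaluate all channel RVs at time $Q$. Put

$$V_i=(Y_1^{i-1},Y_{2,i+1}^N),\qquad A_u=W_u,\qquad U_u=(W_u,V_Q),$$

with the same $V_i$ for both users. The resulting law $P$ factors as in (2), except that $P_{X_1,X_2|Q}$ need not be a product. Define

$$Nk_0=I(W_1;W_2),\qquad Nk_1=I(W_1;Y_1^N)-Nk_0,\qquad Na_1=I(W_1;Y_2^N|W_2).$$

**Lemma A.4.** *For any law of $W$, the quantities (3) computed under $P$ satisfy*

$$k_1\le d_1,\qquad k_1\le p_1+a_1,\qquad k_0+k_1+a_2\le t_1,\qquad k_1+a_2\le s_1+a_1.\tag{13}$$

*Proof:* We use repeatedly that the outputs at time $i$ depend on $W$ and on the outputs at other times only through the input at time $i$.

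First, the chain rule gives

$$Nk_1\le I(W_1;Y_1^N|W_2)\le NI(Y_1;X|Q,X_2),$$
$$Nk_1\le\sum_iI(W_1,V_i;Y_{1,i})=NI(Y_1;U_1,X_1|Q).$$

Second, telescoping $I(W_1;Y_1^i,Y_{2,i+1}^N|W_2)$ over $i$ gives

$$I(W_1;Y_1^N|W_2)-Na_1=\sum_i\big[I(W_1;Y_{1,i}|W_2,V_i)-I(W_1;Y_{2,i}|W_2,V_i)\big]=Np_1.$$

The same telescoping with the messages exchanged serves user 2.

Third, $N(k_0+k_1+a_2)=I(W;Y_1^N)\le Nt_1$.

Fourth, let $(W_2',Y_2'^N)$ be a copy of $(W_2,Y_2^N)$ given $W_1$. Let $X_2'^N$ and $X_c'^N$ be the codewords for $(W_1,W_2')$. At time $Q$ these RVs form the copy required in (3). Then

$$\begin{aligned}
I(W;Y_1^N)&\le I(W;W_2',Y_2'^N)+I(W;Y_1^N|W_2',Y_2'^N)\\
&\le I(W_1;W_2,Y_2^N)+N\big[H(Y_1|Q,X_2',Y_2')-H(Y_1|X)\big]\\
&=N(k_0+a_1+s_1).
\end{aligned}$$

Subtracting $Nk_0$ gives the last inequality of (13). ∎

Eliminating $a_1$ and $a_2$ from (13) gives, with $k=k_0+k_1+k_2$,

$$k_1\le d_1,\qquad k\le t_1+p_2,\qquad k_1+k_2\le s_1+s_2,\qquad k+k_1\le t_1+p_1+s_2.\tag{14}$$

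Since $k_0\ge0$, the pair $(k_1,k_2)$ satisfies the inequalities (1) under $P$. Also $Nk_1=H(W_1|W_2)-H(W_1|Y_1^N)$, so Lemmas A.2 and A.3 give

$$k_u\ge R_u-E-E/\rho-4\ell\sqrt E.\tag{15}$$

*Restoring independence.* Fix $Q=i$, and consider, on the marginal supports, the matrix with entries

$$\frac{P(x_1,x_2|i)-P(x_1|i)P(x_2|i)}{\sqrt{P(x_1|i)P(x_2|i)}}.$$

By iii) its operator norm is at most $\rho$, and its rank is at most $J$. Its squared Frobenius norm, which is the $\chi^2$ divergence from the product law, is thus at most $J\rho^2$.

Form $P^\circ$ by replacing $P_{X_1,X_2|Q}$ with the product of its marginals. Keep the other factors, and choose them arbitrarily where they are undefined. Then $P^\circ$ is admissible and $\operatorname{Hel}(P,P^\circ)\le\eta:=\rho\sqrt J$.

Adjoining a copy multiplies this distance by at most $\sqrt2$. To see this, fix a value $z$ of $(Q,A_1,X_1)$. Let $\psi=\sqrt{P(z,\cdot)}$ and $\psi^\circ=\sqrt{P^\circ(z,\cdot)}$ have norms $\alpha,\beta$ and inner product $\alpha\beta c$. Copying all the remaining RVs replaces $\psi$ by $\psi\otimes\psi/\alpha$, or by zero if $\alpha=0$, and likewise for $\psi^\circ$. The squared distance in this block becomes

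$$\alpha^2+\beta^2-2\alpha\beta c^2\le2(\alpha^2+\beta^2-2\alpha\beta c)=2\|\psi-\psi^\circ\|_2^2.$$

Summing over $z$ proves the claim.

By Lemma A.1, each quantity in (3) therefore changes by at most $8\ell\eta$ from $P$ to $P^\circ$. In each inequality of (1), the number of terms on the right equals the sum of the coefficients on the left. So $(k_1-8\ell\eta,\,k_2-8\ell\eta)$ satisfies these inequalities under $P^\circ$. Choose $\rho^2=E/(8\ell\sqrt J)$. Then

$$E/\rho+8\ell\eta=\sqrt{32\ell}\,J^{1/4}\sqrt E\le6\sqrt\ell\,J^{1/4}\sqrt E.$$

By (15), $(R_1-\delta,R_2-\delta)$ satisfies the inequalities too. This proves (4) when both coordinates are nonnegative.

*A negative coordinate.* Suppose that $R_2<\delta$; the other case is symmetric. We have $R_1-\delta\le C$, where $C$ is the maximum of $I(Y_1;X)$ over input laws with $X_2$ constant. Take a maximizing law, with $Q,A_2,U_2$ constant and $A_1=U_1=X_c$. It is admissible and has

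$$d_1=t_1=C,\quad d_2=p_2=0,\quad p_1=C-t_2,\quad s_2=t_2,\quad s_1=C-I(Y_1;Y_2')\ge C-t_2.$$

Hence $(r,0)$ satisfies (1) for $0\le r\le C$, which completes (4).

Taking $E=(\ln2)/N\to0$ gives $\mathcal C\subseteq\mathcal O$. Also, (4) gives $\Delta\le E+\kappa\sqrt E$, so one of the two summands is at least $\Delta/2$. This is (5).

*The case $J=1$.* Say $|\mathcal X_1|=1$. Treat $N$ channel uses as one letter, and treat $(W_1,W_2)\sim\pi$ as auxiliary RVs. Encode the second message by a codeword drawn i.i.d. from the law of $W_2$; transmitter 2 needs nothing else. The relay regards this codeword as a known state and uses Gel'fand–Pinsker binning to encode the first message in a jointly typical $W_1$-sequence. Both nodes then apply the given encoders letter by letter.

This is the standard scheme for a corner point of Marton's region [22, Ch. 8]. Per letter, it achieves $[I(W_1;Y_1^N)-I(W_1;W_2)]^+$ for user 1 and $I(W_2;Y_2^N)$ for user 2. So $([k_1]^+,[k_2]^+)\in\mathcal C$, and (15) finishes the proof. ∎

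### B. Proofs for Remarks 1 and 2

With time sharing, the region of [2, Th. III.2] is given by

$$R_1\le\min\{I(Y_1;X|Q,\hat U_2,X_2),\ I(Y_1;\hat V,\hat U_1,X_1|Q)\},$$
$$R_1+R_2\le I(Y_1;\hat V,\hat U_1,X_1|Q)+I(Y_2;X|Q,\hat V,\hat U_1,X_1),$$

and the symmetric inequalities. Given $Q$, the law must factor as

$$P_{\hat U_1}P_{\hat U_2}P_{\hat V|\hat U_1,\hat U_2}P_{X_1|\hat U_1}P_{X_2|\hat U_2}P_{X_c|\hat U_1,\hat U_2}.$$

We use a masking device known from BC bounds [23]. Given an admissible law, realize $X_c$ as a function of $(Q,X_1,X_2)$ and $Z_1+Z_2\bmod1$, where $Z_1,Z_2$ are fresh independent uniform RVs on $[0,1)$. Generate $(U_1,U_2)$ from $(Q,X)$. Regard $U_u$ as an element of a cyclic group, and let $K_1,K_2$ be independent uniform keys. Put

$$\hat U_u=(X_u,Z_u,U_u+K_u),\qquad \hat V=(K_1,K_2).$$

Given $Q$, the RVs $\hat U_1$ and $\hat U_2$ are independent and determine the inputs, so the factorization holds. Up to RVs independent of $(Q,X,U_1,U_2,Y_1,Y_2)$, the RV $\hat U_u$ is equivalent to $X_u$, and $(\hat V,\hat U_u)$ is equivalent to $(U_u,X_u)$. The inequalities above therefore become exactly (1a) and (1b). This proves the inclusion in Remark 1.

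For Remark 2, each information term in (3) involves at most one of $A_1,A_2,U_1,U_2$. So these RVs may be taken conditionally independent given $(Q,X)$ and reduced separately. For each value of $Q$:

- the reduction of $U_1$ must preserve $P_X$, $H(Y_1|U_1,X_1)$ and $H(Y_2|U_1,X_1)$;
- the reduction of $A_1$ must preserve the law of $(X,X_2',X_c')$.

The reduction of $Q$ must then preserve ten numbers, five for each user. All of these are averages over the RV being reduced, so Carathéodory's theorem gives the stated sizes. ∎

### C. Proof of Theorem III.2

*Achievability.* Let the relay send $T_1(W_1)+T_2(W_2)$. This creates an IFC with inputs $(X_u,T_u)$. In it, $S_u$ is a function of input $u$, and $Y_1=f_1(X_1,S_2+h_1(T_1))$ is injective in $S_2$ for each value of input 1. By the theorem of El Gamal and Costa [3], [22, Ch. 6], such an IFC achieves (1) with the values (8) whenever its inputs are independent given $Q$.

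*Converse.* Fix an admissible law and the copy used in $s_1$. Let $T,T'$ be fresh independent uniform elements of $\Gamma$, and put

$$\bar X_c=X_c+T,\qquad T_1=X_c'+T',\qquad T_2=\bar X_c-T_1.$$

Then $(T_1,T_2)$ is uniform and independent of $(Q,X_1,X_2)$. By b), the outputs for the input $(X_1,X_2,\bar X_c)$ are $\bar Y_u=\sigma_{u,T}(Y_u)$. Together with $S_1$ and $S_2$, they have the law used in (8).

Given $T$, the RVs $Y_u$ and $\bar Y_u$ determine each other. Also, $T_2$ is independent of $(Q,X_1,X_2,\bar X_c)$. Using (6) for $p_1$, we obtain

$$\begin{aligned}
t_1&=H(\bar Y_1|Q,T)\le H(\bar Y_1|Q),\\
d_1&\le H(\bar Y_1|Q,X_2)=H(\bar Y_1|Q,X_2,T_2)\le H(\bar Y_1|Q,S_2),\\
p_1&\le H(\bar Y_1|Q,X_2,\bar Y_2)=H(\bar Y_1|Q,X_2,T_2,\bar Y_2)\le H(\bar Y_1|Q,S_1,S_2).
\end{aligned}$$

The last step holds because, by a), $(X_2,T_2,\bar Y_2)$ determines $S_1$ and $S_2$. Again by a), $(X_2',Y_2')$ determines $g_1(X_1)+h_2(X_c')$, and together with $T'$ it determines $S_1$. Hence

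$$s_1=H(\bar Y_1|Q,X_2',Y_2',T,T')\le H(\bar Y_1|Q,S_1).$$

The same argument applies to user 2. So $\mathcal O$ lies in the region of (8), which lies in $\mathcal C$. Theorem III.1 gives $\mathcal C\subseteq\mathcal O$. ∎

### D. Proof of Theorem III.3

Assume $P_c=q^{-NE}>0$. Apply Lemma A.4 with $W$ uniform on the set of correctly decoded message pairs. Now $Y_u^N$ determines $W_u$, so

$$k=H(W)/N=R_1+R_2-E,\qquad k_1=k-H(W_2)/N\ge R_1-E.\tag{16}$$

For any input law, each quantity in (3) is at most the dimension of the same name in (10):

- $Y_1$ lies in $\mathcal D_1+\mathcal I_1$, and $X_2$ determines it modulo $\mathcal D_1$. This handles $t_1$ and $d_1$.
- The pair $(X_2,Y_2)$ determines $\mathbf C_1(X_1,X_c)$, and hence $Y_1$ modulo $\mathcal P_1$. With (6), which does not use independence of the inputs, this handles $p_1$.
- The pair $(X_2',Y_2')$ determines $\mathbf D_1(X_1,X_c')$ modulo $\mathcal P_1$. Moreover, $Y_1-\mathbf D_1(X_1,X_c')=\mathbf C_2(X_2,X_c-X_c')\in\mathcal I_1$. This handles $s_1$.

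Substituting (16) into (14) now gives

$$\begin{aligned}
R_1-E&\le d_1,&R_1+R_2-E&\le t_1+p_2,\\
R_1+R_2-2E&\le s_1+s_2,&2R_1+R_2-2E&\le t_1+p_1+s_2.
\end{aligned}$$

With the symmetric inequalities and $E\ge0$, this is $E\ge E^*$.

For (12), identify vectors with $\mathbb F_2[z]/(z^m)$ and $\mathbf S$ with multiplication by $z$. The images of the shifts are nested, which gives $d_1$ and $t_1$. The $x_1$-components of $\ker\mathbf C_1$ are the multiples of $z^{[n_{21}-n_{2c}]^+}$, and $\operatorname{im}\mathbf G_{1c}\subseteq\mathcal I_1$. This gives $s_1$.

The formula for $p_1$ is unchanged when the roles of $X_1$ and $X_c$ are exchanged, so assume $n_{21}\ge n_{2c}$. Then $\ker\mathbf C_1$ consists of the pairs $(z^{n_{21}-n_{2c}}c+z^{n_{21}}w,\ c)$. Their images under $\mathbf D_1$ are

$$\big(z^{m-n_{11}+n_{21}-n_{2c}}+z^{m-n_{1c}}\big)c+z^{m-n_{11}+n_{21}}w.$$

If the two exponents in the parentheses agree, the first term vanishes and $p_1=[n_{11}-n_{21}]^+$. Otherwise the smaller power generates the image, and $p_1=\max\{n_{11}-n_{21}+n_{2c},\,n_{1c}\}$. ∎

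### E. Proof of Theorem IV.1

First let $M_1$ and $M_2$ be powers of $q$. Grouping $N$ channel uses multiplies every dimension in (10) by $N$. So we may assume that $N=1$ and that $R_1,R_2$ are integers. From (10) and rank–nullity,

$$p_1\le d_1\le t_1,\qquad p_1\le s_1,\qquad d_1\le p_1+\dim\mathcal I_2\le p_1+s_2.\tag{17}$$

**Step 1: an integer solution of (13).** Put $k=R_1+R_2-\lceil E^*\rceil\ge0$. By (11),

$$\begin{aligned}
k&\le\min\{R_1+R_2,\ d_1+R_2,\ t_1+p_2\},\\
2k&\le\min\{s_1+s_2+R_1+R_2,\ t_1+p_1+s_2+R_2\}.
\end{aligned}\tag{18}$$

Set $k_1=\max\{0,k-R_2,k-t_2\}$, define $k_2$ symmetrically, and let $k_0=k-k_1-k_2$. We check five facts.

i) $k_0+k_1=k-k_2\le\min\{R_1,t_1\}$.

ii) $k_0\ge0$. This is clear if $k_1k_2=0$. Otherwise $k_0=\min\{R_1,t_1\}+\min\{R_2,t_2\}-k$, which is nonnegative by (17) and (18).

iii) $k_1\le d_1$, because $k-R_2\le d_1$ and $k-t_2\le p_1$.

iv) $k+k_1\le t_1+p_1+s_2$. If $k_1=k-R_2$, this is in (18). Otherwise $k_1\le p_1$, and $k\le t_1+p_2\le t_1+s_2$.

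v) $k_1+k_2\le s_1+s_2$. If $k_2=0$, use iii) and (17). If $k_2=k-t_1$, use iv) and (17). The corresponding cases for $k_1$ are symmetric. The remaining case, $k_1=k-R_2$ and $k_2=k-R_1$, is in (18).

Now define

$$a_1=\max\{[k_1-p_1]^+,\ [k_2-p_2]^++k_1-s_1\},$$

and $a_2$ symmetrically. Clearly $k_1\le p_1+a_1$, and v) gives $k_1+a_2\le s_1+a_1$. The number $a_2$ is the largest of

$$0,\qquad k_2-p_2,\qquad k_2-s_2,\qquad k_1-p_1+k_2-s_2.$$

Each of these is at most $t_1-k_0-k_1$: the first by i), the next two by (17) and (18), and the last by iv). So (13) holds with nonnegative integers.

**Step 2: the individual symbols.** Consider lists of $a_1$ vectors $v_{1j}$ in the domain of $\mathbf D_1$ and $a_2$ vectors $v_{2j}$ in the domain of $\mathbf D_2$. Call a list *good for receiver 1* if

$$\dim\big(\mathcal P_1+\operatorname{span}\{\mathbf D_1v_{1j}\}+\operatorname{span}\{\mathbf C_2v_{2j}\}\big)\ge k_1+a_2.\tag{19}$$

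Such a list exists. Working modulo $\mathcal P_1$, take a basis of the intersection of the images of $\mathcal D_1$ and $\mathcal I_1$, and extend it to a basis of each image. These two bases have $d_1-p_1$ and $s_1-p_1$ elements. Their union is linearly independent and has $t_1-p_1$ elements.

Select $\min\{a_1,d_1-p_1\}$ elements of the first basis and $\min\{a_2,s_1-p_1\}$ of the second, with as little overlap as possible. Take preimages, and pad the list with zeros. The left side of (19) is then

$$\min\{p_1+a_1+a_2,\ d_1+a_2,\ s_1+a_1,\ t_1\},$$

which is at least $k_1+a_2$ by (13).

Next, take one list good for each receiver and make them agree, one position at a time. With the other entries fixed, the values at a position that spoil a good list form either the empty set or a proper subspace. Over any field, a vector space is not the union of two proper subspaces. So some common value keeps both lists good. The same avoidance argument is used for network codes in [24]. We end with one list that is good for both receivers.

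Put $\mathcal J_1=\operatorname{span}\{\mathbf C_2v_{2j}\}$, which has dimension at most $a_2$. By (19), the space $\ker\mathbf C_1+\operatorname{span}\{v_{1j}\}$ has a $k_1$-dimensional subspace $\mathcal L_1$ on which $\mathbf D_1$ is injective modulo $\mathcal J_1$. Also $\mathbf C_1\mathcal L_1\subseteq\mathcal J_2$.

**Step 3: the shared symbols.** The space $\mathcal Z_1=\mathbf D_1\mathcal L_1+\mathcal J_1$ has dimension at most $k_1+a_2\le t_1-k_0$. Choose full input triples $\xi_1,\dots,\xi_{k_0}$ one after another. Require that, at each receiver $u$, the image of $\xi_j$ lie outside the span of $\mathcal Z_u$ and the earlier images. The map from inputs to $Y_u$ has rank $t_u$, so each receiver excludes only a proper subspace. The choice is therefore possible.

**Step 4: the code.** Split $W_u\in\mathbb F_q^{R_u}$ into a shared part $\omega_u$ of length $k_0$, an individual part of length $k_u$, and a remainder. Fact i) makes this possible. Map the individual part linearly and bijectively to $(x_u,c_u)\in\mathcal L_u$. Then:

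- transmitter $u$ sends $x_u$ plus the $X_u$-component of $\sum_j\omega_{u,j}\xi_j$;
- the relay sends $c_1+c_2$ plus the $X_c$-component of $\sum_j\omega_{1,j}\xi_j$.

If $\omega_1=\omega_2$, then $Y_u$ modulo $\mathcal J_u$ determines $\omega_u$ and the individual part of $W_u$. Each receiver decodes on this assumption and declares the remainder to be zero. At least $q^k$ message pairs are decoded correctly, so

$$P_c\ge q^{k-R_1-R_2}=q^{-\lceil E^*\rceil}.$$

**Step 5: arbitrary message set sizes.** Deleting a user's least successful message does not reduce $P_c$, so $P_c^*$ is nonincreasing in each $M_u$. Round both sizes up to powers of $q$. By (11), this raises $NE^*$ by at most 2 and makes it a multiple of $1/2$. Hence $P_c^*\ge q^{-NE^*-5/2}$. The upper bound is Theorem III.3. ∎
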